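# Critical frequencies of rigid formations under estimator-based gradient control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimator-based gradient control compensates periodic measurement inconsistencies in a rigid formation by placing an internal model on each edge. Its stability has been asserted whenever a matrix determined by the shape and the estimating agents is Hurwitz. We ask at which frequencies the estimators can actually be tuned when all edges share one tuning. We show that the Hurwitz condition is not sufficient. For minimally rigid formations with bounded edges, separated agents and a uniform margin in the Hurwitz condition, there is one finite set of frequencies at which every sufficiently large formation is unstable for every common tuning. This covers triangulated formations in $\mathbb R^2$ and $\mathbb R^3$ with bounded, uniformly nondegenerate geometry whose estimating agents follow the order of insertion. Four agents and one slow sinusoid already give a counterexample. For another formation and two frequencies, no selection of estimating agents helps. Finally, changing the estimator's input vector restores local exponential stability in the same class, with a gain and a decay rate independent of the number of agents.

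**Index Terms:** Formation control, internal model principle, distributed calibration, scalability.

## I. Introduction

Gradient control stabilizes the shape of an infinitesimally rigid formation [1], but neighbors that disagree about their distance generally set the formation in motion [2]. Garcia de Marina, Cao and Jayawardhana [3] proposed that one agent on each edge estimate the disagreement. Motivated by sea waves, they modeled it as a constant plus sinusoids of known frequencies. Their Theorem 5.1 asserts local exponential stability if a matrix $Z$ is Hurwitz, the gain is large and the oscillators in the estimator have small weights. They also gave a rule that makes $Z$ Hurwitz in formations of any size built by Henneberg insertions.

The related results in [4]–[6] concern constant disagreements. In particular, [6] proves that the Hurwitz condition suffices in that case for fast estimators, and reports numerically that slow estimators can destabilize thin shapes. The condition itself expresses the stability of a directed formation and is studied in [7]. To our knowledge, the following question has not been examined: *for which frequencies does a stabilizing tuning of the estimators in [3] exist?*

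We identify the critical frequencies of a formation. If a critical frequency and a sufficiently close second frequency are both modeled, then no tuning common to all edges works (Theorem 3.3). Our main result is that critical frequencies are unavoidable in large formations. Under uniform bounds on the geometry and on the margin in the Hurwitz condition, one finite frequency set defeats every common tuning on every large formation (Theorem 4.4). The selection rule of [3] produces such a margin on uniformly nondegenerate triangulated formations. Hence the sinusoidal part of [3, Theorem 5.1] is false, even for long strips of equilateral triangles. We also prove a corrected theorem for a modified estimator (Theorem 6.1).

Loss of stability with size is known for high-order consensus with fixed gains [8]. Here the gain may be chosen after the formation is known, and it still cannot help. In vehicle networks, asymmetric coupling can give a size-independent stability margin [9] while amplifying disturbances exponentially [10]. In our setting a uniform margin leads to instability itself. The proof borrows from Yang and Lee [11] the idea of passing to the limit in the normalized logarithm of a zero-free polynomial.

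Section II sets up the model and Section III introduces critical frequencies. Section IV proves the main result, which Section V applies to the selection rule. Section VI modifies the estimator, and Section VII gives exact examples.

## II. Rigid formations and estimator-based control

### A. Estimating agents

Consider $n>m$ agents with positions $x_i\in\mathbb R^m$, $m\in\{2,3\}$, and a neighbor graph with $N$ edges. On each edge one endpoint is selected as the estimating agent. We call it the *parent* and the other endpoint the *child*. For an edge $k$ with parent $j$, child $i$ and prescribed length $d_k$, put
$$z_k=x_i-x_j,\qquad e_k=\|z_k\|^2-d_k^2 .$$

Define $S_1,S_2\in\mathbb R^{N\times mn}$ as follows. Row $k$ of $S_1$ contains $-z_k^T$ in the parent's block, and row $k$ of $S_2$ contains $z_k^T$ in the child's block. All other entries vanish. The rigidity matrix is $R=S_1+S_2$, so that $\dot e=2R\dot x$.

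A *formation* consists of a graph, a selection of estimating agents and a target $x^*$ with $e=0$. We always assume infinitesimal and minimal rigidity:
$$\operatorname{rank}R(x^*)=N=mn-m(m+1)/2 .$$

### B. Estimator-based control

Let $\Omega=\{\omega_1,\dots,\omega_p\}$ be a set of distinct positive frequencies. The parent on edge $k$ measures $e_k+\mu_k$, where $\mu_k$ is a constant plus sinusoids with these frequencies. The controller of [3] is
$$
\dot x=-S_2^Te-S_1^T\alpha,\qquad
\alpha_k=e_k+\mu_k-B^T\xi_k,\qquad
\dot\xi_k=\Lambda\xi_k+\kappa B\alpha_k, \tag{1}
$$
where
$$
\Lambda=\begin{bmatrix}0&0&0\\0&0&-\operatorname{diag}(\omega_l)\\0&\operatorname{diag}(\omega_l)&0\end{bmatrix},\qquad
B=\begin{bmatrix}b_1\\ b_2\end{bmatrix}\in\mathbb R\times\mathbb R^{2p}.
$$
A *tuning* is a pair $(\kappa,B)$ with $\kappa>0$ and $(B^T,\Lambda)$ observable. Throughout the paper, all edges use the same tuning.

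### C. The closed-loop system

Write $\mu_k=B^Tw_k$ with $\dot w_k=\Lambda w_k$, and let $\theta_k=w_k-\xi_k$. Near the target shape, $RS_1^T$ and $RS_2^T$ are smooth functions of $e$. Thus $(e,\theta)$ obeys an autonomous system, whose Jacobian at the origin is
$$
A=\begin{bmatrix}-2RR^T&-2(RS_1^T)\otimes B^T\\ -\kappa I\otimes B& I\otimes(\Lambda-\kappa BB^T)\end{bmatrix}.
$$
From now on all matrices are evaluated at $x^*$. The origin is locally exponentially stable if and only if $A$ is Hurwitz [12]. We call the closed loop *unstable* if $A$ has an eigenvalue with positive real part. This implies Lyapunov instability of the origin, however small $\mu$ is.

For $s,h\in\mathbb C$, define
$$L(h)=2R(S_2+hS_1)^T,\qquad P(s,h)=\det(sI+L(h)).$$
The matrix in the condition of [3] is $Z=-L(0)/2$, while $L(1)=2RR^T$ is positive definite. A Schur complement gives
$$
\det(sI-A)=\chi(s)^NP(s,h(s)),\qquad h(s)=\frac1{1+\kappa c(s)}, \tag{2}
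$$
where $\chi(s)=(1+\kappa c(s))\det(sI-\Lambda)$ and
$$
c(s)=B^T(sI-\Lambda)^{-1}B=\frac{b_1^2}{s}+\sum_{l=1}^p\frac{\beta_l^2s}{s^2+\omega_l^2}.
$$
Here $\sum_l\beta_l^2=\|b_2\|^2$, and observability means that $b_1$ and all $\beta_l$ are nonzero.

The function $c$ has simple imaginary poles with positive residues. Hence $\operatorname{Re}c(s)$ has the sign of $\operatorname{Re}s$, and $\chi$ has no zeros with $\operatorname{Re}s\ge0$. Also, $c(\mathrm i\nu)/\mathrm i$ increases from $-\infty$ to $+\infty$ between consecutive poles. Finally, $h(\cdot)$ maps the open right half-plane into the disc
$$\mathcal D=\{h:|h-\tfrac12|<\tfrac12\}=\{h:\operatorname{Re}(1/h)>1\}.$$

## III. Critical frequencies

The Hurwitz condition concerns only $h=0$. However, $h(s)=1$ at every zero of $c$, whatever the gain. The whole disc $\mathcal D$ therefore matters.

**Definition 3.1.** A frequency $\omega\ge0$ is *critical* if $P(\mathrm i\omega,h)=0$ for some $h\in\mathcal D$.

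Since $L(h)=hL(1)+(1-h)L(0)$, an equivalent test is that
$$(\mathrm i\omega I+2RR^T)^{-1}(\mathrm i\omega I-2Z)$$
has an eigenvalue with negative real part.

For $0<\lambda\le1/2$, we map the unit disc conformally onto $\mathcal D$ by
$$
H(\zeta)=\frac{\lambda(1+\zeta)}{1-(1-2\lambda)\zeta}. \tag{3}
$$
Thus $H(-1)=0$, $H(0)=\lambda$ and $H(1)=1$. The next lemma shows that, near a close pole and zero of $c$, the function $h(\cdot)$ covers almost all of $\mathcal D$, uniformly in the tuning.

**Lemma 3.2.** *Given $p$, $r\in(0,1)$ and $\varrho_0>0$, there is $\varepsilon>0$ with the following property. Suppose that $c$ has a pole $\mathrm i\omega$ and a zero $\mathrm i\nu$ with $|\nu-\omega|\le\varepsilon$. Let*
$$U=\{s:\operatorname{Re}s>0,\ |s-\mathrm i\omega|<\varrho_0\}.$$
*For every $\kappa>0$ there are an integer $d'\in[1,2p+1]$ and, for each $|\zeta|<r$, solutions $s_1(\zeta),\dots,s_{d'}(\zeta)\in U$ of $h(s)=H(\zeta)$ such that*
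$$\zeta\longmapsto\prod_{j=1}^{d'}f(s_j(\zeta),\zeta)$$
*is holomorphic whenever $f$ is holomorphic on $U\times\{|\zeta|<r\}$.*

*Proof:* Put $d=2p+1$ and $\varphi=H^{-1}\circ h$. This rational function has degree $d$, has modulus less than one exactly in the open right half-plane, and equals one at infinity. Hence it is a Blaschke product,
$$\varphi(s)=\prod_{j=1}^d\frac{s-u_j}{s+\bar u_j},\qquad \operatorname{Re}u_j>0 .$$
We have $\varphi(\mathrm i\omega)=-1$ and $\varphi(\mathrm i\nu)=1$. Along the imaginary axis, the argument of factor $j$ changes at a rate of at most $2/|s-u_j|$. If every $|u_j-\mathrm i\omega|$ exceeded $(d+1)\varepsilon$, the argument of $\varphi$ would change by at most $2<\pi$ between these two points. So some $u_j$ lies within $(d+1)\varepsilon$ of $\mathrm i\omega$.

Let $t=r^{1/d}$ and $\gamma=(1+t)/(1-t)$. If $|\varphi(s)|\le r$, then for some $j$,
$$|s-u_j|\le t|s+\bar u_j|\le t\big(|s-\mathrm i\omega|+|u_j-\mathrm i\omega|\big).$$
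Consequently $|s-\mathrm i\omega|/|u_j-\mathrm i\omega|\in[\gamma^{-1},\gamma]$. The possible values of $\log|s-\mathrm i\omega|$ are thus covered by $d$ intervals of length $2\log\gamma$. It follows that $|\varphi|>r$ on some circle $|s-\mathrm i\omega|=\varrho$ with
$$(d+1)\varepsilon<\varrho<(d+1)\varepsilon\gamma^{2d+1}.$$
Choose $\varepsilon$ so that the right-hand side is at most $\varrho_0$.

For $|\zeta|<r$, let $s_j(\zeta)$ be the solutions of $\varphi(s)=\zeta$ inside this circle, counted with multiplicity. No solution crosses the circle, so their number $d'$ is constant. It is positive at $\zeta=0$, and all these solutions belong to $U$. The product in the statement is continuous, and it is holomorphic away from finitely many branch values. It is therefore holomorphic. ∎

**Theorem 3.3.** *Fix a formation.*

1. *If $Z$ is Hurwitz and there is no critical frequency, then $A$ has no eigenvalue with positive real part, for any $\Omega$ and any tuning.*
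2. *If $\omega$ is critical, then for each $p$ there is $\varepsilon>0$ with the following property. Whenever $|\Omega|=p$ and $\{0\}\cup\Omega$ contains $\omega$ and another point within $\varepsilon$ of it, the closed loop is unstable for every tuning.*
3. *If $\Omega$ contains a critical frequency, then there is $b_*>0$ such that every tuning with $\|b_2\|\le b_*|b_1|$ gives an unstable closed loop, whatever the gain.*

*Proof:* 1) By assumption and conjugate symmetry, $L(h)$ has no eigenvalue on the imaginary axis for $h\in\mathcal D$. The matrix $-L(h)$ is Hurwitz for small $h$, and $\mathcal D$ is connected. Hence it is Hurwitz throughout $\mathcal D$, and (2) gives the claim.

For the other two parts, take $\lambda=1/2$ in (3) and let $f(\zeta)=P(\mathrm i\omega,H(\zeta))$, where $\omega$ is the critical frequency. Since $f(1)\ne0$, there are $r'<r<1$ such that $f$ has a zero in $|\zeta|<r'$ and none on $|\zeta|=r'$. Choose $\varrho_0$ so that
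$$\left|\frac{P(s,H(\zeta))}{f(\zeta)}-1\right|<2^{1/(2p+1)}-1
\qquad(|s-\mathrm i\omega|\le\varrho_0,\ |\zeta|=r'),$$
and take $\varepsilon$ from Lemma 3.2.

Suppose that $c$ has a zero within $\varepsilon$ of its pole $\mathrm i\omega$. Then $g(\zeta)=\prod_jP(s_j(\zeta),H(\zeta))$ satisfies $|g/f^{d'}-1|<1$ on $|\zeta|=r'$. By Rouché's theorem $g$ has a zero, and (2) gives an eigenvalue of $A$ in $U$.

It remains to find this zero of $c$. In 2), it lies between the two poles. In 3), fix $\nu_0\in(\omega-\varepsilon,\omega)$ above the preceding pole. For small $\|b_2\|/|b_1|$ we have $c(\mathrm i\nu_0)/\mathrm i<0$, so a zero lies between $\mathrm i\nu_0$ and $\mathrm i\omega$. ∎

**Remark 3.4.** The proof of [3, Theorem 5.1] perturbs from $b_2=0$ and uses that $\Lambda-\kappa BB^T$ is Hurwitz. At $b_2=0$ observability is lost, and this matrix has the eigenvalues $\pm\mathrm i\omega_l$. The direction in which the corresponding closed-loop eigenvalues move is not determined there. The case $p=0$ is unaffected.

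## IV. Stability analysis of large formations

**Definition 4.1.** Let $K\ge1$ and $0<\lambda\le1/2$. A formation is *$K$-bounded* if its edges have length at most $K$ and any two agents are at least $1/K$ apart. It has *margin $\lambda$* if
$$P(s,h)\ne0\qquad\text{for }\operatorname{Re}s\ge-\lambda,\ |h|\le2\lambda .$$

A formation has some margin if and only if $Z$ is Hurwitz. In a $K$-bounded formation, a packing argument bounds the degrees, and hence $\|S_1\|$ and $\|S_2\|$, in terms of $K$. Fix $\bar\omega=\bar\omega(K)$ such that
$$\|L(h)\|\le\bar\omega\qquad(|h|\le1).$$
In this section, $C$ denotes positive constants depending only on $K$ and $\lambda$.

The proof compares two facts. The margin keeps the spectrum of $L(h)$ away from zero near $h=0$, whereas $L(1)$ has many small eigenvalues. We show that these facts cannot coexist with stability throughout $\mathcal D$.

### A. Slow modes of gradient control

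**Lemma 4.2.** *For a $K$-bounded formation and $0<\sigma\le1$, the matrix $L(1)$ has at least $\sigma^mn/C-6$ eigenvalues in $(0,\sigma]$.*

*Proof:* Partition $\mathbb R^m$ into cubes of side $t=16m^2K^3/\sigma$. A uniformly random shift of the grid cuts each edge with probability at most $mK/t$. Since $N\le mn$, some shift cuts at most $m^2Kn/t$ edges.

Suppose that cube $a$ contains $n_a>0$ agents and that $\partial_a$ edges leave it. Call it good if $\partial_a\le4m^2Kn_a/t$. Because $\sum_a\partial_a\le2m^2Kn/t$, the good cubes contain at least $n/2$ agents. Each cube contains at most $Ct^m$ agents, so there are at least $\sigma^mn/C$ good cubes.

Fix a unit vector. Let $y\in\mathbb R^{mn}$ displace all agents in each good cube $a$ by $\tau_a$ times this vector, and let it vanish on the other agents. Only cut edges contribute to $Ry$, so
$$2\|Ry\|^2\le4K^2\sum_a\partial_a\tau_a^2\le\sigma\|y\|^2 .$$
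By the min–max principle, $2R^TR$ has at least $\sigma^mn/C$ eigenvalues in $[0,\sigma]$. At most six vanish, and the others are eigenvalues of $L(1)$. ∎

### B. Detecting critical frequencies

For a formation with margin $\lambda$, use the same $\lambda$ in (3) and set
$$F(s,\zeta)=\frac{P(s,H(\zeta))}{P(s,\lambda)}=\prod_j\left(1-\frac{H(\zeta)-\lambda}{h_j-\lambda}\right),\qquad \operatorname{Re}s\ge-\lambda .$$
The $h_j$ are the at most $N$ roots of $P(s,\cdot)$, and the margin gives $|h_j-\lambda|>\lambda$. Therefore
$$
\frac1N\log|F(s,\zeta)|\le C_\lambda:=\log(1+1/\lambda)\qquad(|\zeta|<1). \tag{4}
$$

For $|\zeta|\le1/5$ we have $|H(\zeta)-\lambda|\le\lambda/2$. Thus the logarithm
$$\Phi(s,\zeta)=\frac1N\log F(s,\zeta)=\sum_{k\ge1}a_k(s)\zeta^k$$
is holomorphic there, with $|\Phi|\le1$. Cauchy's estimates give
$$
|a_k(s)|\le5^k\quad(\operatorname{Re}s\ge-\lambda),\qquad
|\partial_s\Phi(s,\zeta)|\le1/\lambda\quad(\operatorname{Re}s\ge0,\ |\zeta|\le\tfrac15). \tag{5}
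$$

We use Carathéodory's inequality in the following form. If $g=\sum_{k\ge1}g_k\zeta^k$ is holomorphic in $|\zeta|<r$ and $\operatorname{Re}g\le C_\lambda$, then $|g_k|\le2C_\lambda r^{-k}$. When $\omega$ is not critical, $\Phi(\mathrm i\omega,\cdot)$ extends to the unit disc. Hence, by (4),
$$
|a_k(\mathrm i\omega)|>2C_\lambda\ \text{ for some }k\quad\Longrightarrow\quad\omega\text{ is critical}. \tag{6}
$$

Put $M=4C_\lambda+2$.

**Proposition 4.3.** *There is an integer $k_0=k_0(K,\lambda)$ such that every $K$-bounded formation with margin $\lambda$ and $n\ge k_0$ satisfies $|a_k(\mathrm i\omega)|\ge M$ for some $k\le k_0$ and some $\omega\ge0$.*

*Proof:* Suppose not. Using conjugate symmetry, we obtain a sequence of such formations, all in one dimension $m$, with $n\to\infty$ and the following property: for each fixed $k$, eventually $|a_k|\le M$ on the imaginary axis. By Montel's theorem we may assume that $\Phi$ converges locally uniformly on $\{\operatorname{Re}s>-\lambda\}\times\{|\zeta|<1/5\}$ to
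$$\Phi_\infty=\sum_{k\ge1}a_k^\infty(s)\zeta^k .$$
Let $q=2m+2$. We derive incompatible bounds on $\partial_s^q\Phi_\infty$ near $(s,\zeta)=(0,1)$.

*Step 1: upper bound.* By (5), the maximum principle for bounded functions on a half-plane and Hadamard's three-lines theorem give
$$|a_k^\infty(s)|\le M\,5^{kx/\lambda}\qquad(\operatorname{Re}s\ge-x,\ 0\le x<\lambda).$$
In particular, the series extends $\Phi_\infty$ holomorphically to $\{\operatorname{Re}s>0\}\times\{|\zeta|<1\}$. For $0<\eta<1$ and $\operatorname{Re}s\ge-\lambda\eta/4$,
$$\sum_{k\ge1}|a_k^\infty(s)|(1-\eta)^k\le M\sum_{k\ge1}e^{-k\eta/2}\le\frac{2M}\eta .$$
Cauchy's estimate on discs of radius $\lambda\eta/4$ now yields
$$
|\partial_s^q\Phi_\infty(\sigma,1-\eta)|\le C\eta^{-q-1}\qquad(\sigma>0). \tag{7}
$$

*Step 2: identification of the limit.* Define
$$\Theta(s,\zeta)=\frac1N\operatorname{tr}\big(sI+L(H(\zeta))\big)^{-q}-\frac1N\operatorname{tr}\big(sI+L(\lambda)\big)^{-q}.$$
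For $\operatorname{Re}s>0$, the second term has modulus at most $\lambda^{-q}$. For $|\zeta|<1/5$ we have $\partial_s^q\Phi=(-1)^{q-1}(q-1)!\,\Theta$. Define $\Theta_\infty$ from the extended $\Phi_\infty$ by the same formula. Then $\Theta\to\Theta_\infty$ for $\operatorname{Re}s>0$ and $|\zeta|<1/5$.

For fixed $s$ with $\operatorname{Re}s>\bar\omega+1$, the functions $\Theta(s,\cdot)$ are holomorphic and bounded by $2$ on the unit disc. Vitali's theorem extends their convergence to the whole disc.

Now fix a small $\eta>0$ and put $h=H(1-\eta)$. By (3), $0<1-h\le\eta/(2\lambda)$. Set $\sigma=C_1\eta^2$, where $C_1=C_1(K,\lambda)$ is large enough that
$$
(1-h)\|S_1\|\le\frac{\sqrt\sigma}{4q}. \tag{8}
$$
For every complex unit vector $y$,
$$\operatorname{Re}y^*L(h)y\ge2\|R^Ty\|^2-2(1-h)\|S_1\|\,\|R^Ty\|\ge-\tfrac12(1-h)^2\|S_1\|^2\ge-\sigma/4 .$$
Thus the functions $\Theta(\cdot,1-\eta)$ are holomorphic on $\operatorname{Re}s>\sigma/2$ and bounded there independently of $n$. A second application of Vitali's theorem gives
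$$
\Theta(\sigma,1-\eta)\longrightarrow\Theta_\infty(\sigma,1-\eta). \tag{9}
$$

*Step 3: lower bound.* Let $Q=\sigma I+2RR^T$. Then
$$\sigma I+L(h)=Q(I-E),\qquad E=2(1-h)Q^{-1}RS_1^T .$$
The singular value decomposition of $R$ gives $\|Q^{-1}R\|\le1/(2\sqrt\sigma)$, so $\|E\|\le1/(4q)$ by (8). Hölder's inequality for Schatten norms implies
$$|\operatorname{tr}(X_1Q^{-1}\cdots X_qQ^{-1})|\le\|X_1\|\cdots\|X_q\|\operatorname{tr}Q^{-q}.$$
Expanding each factor $(I-E)^{-1}$ in its geometric series, we obtain
$$\big|\operatorname{tr}(\sigma I+L(h))^{-q}-\operatorname{tr}Q^{-q}\big|
\le\Big[\big(1-\tfrac1{4q}\big)^{-q}-1\Big]\operatorname{tr}Q^{-q}\le\tfrac13\operatorname{tr}Q^{-q}.$$
For $\eta$ small enough that $\sigma\le1$, Lemma 4.2 gives
$$\operatorname{tr}Q^{-q}\ge(\sigma^mn/C-6)(2\sigma)^{-q}.$$
Divide by $N\le mn$ and let $n\to\infty$. Since $2m-2q=-q-2$, (9) yields
$$|\Theta_\infty(\sigma,1-\eta)|\ge\eta^{-q-2}/C-\lambda^{-q}.$$
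This contradicts (7) for small $\eta$. ∎

### C. Main result

**Theorem 4.4.** *For every $K\ge1$ and $\lambda\in(0,1/2]$ there are $n_0$, $\delta>0$ and a finite set $\Omega^*$ of positive frequencies such that the following holds for every $K$-bounded formation with margin $\lambda$ and $n\ge n_0$.*

1. *The critical frequencies contain an interval of length $\delta$ in $[0,\bar\omega]$.*
2. *With $\Omega=\Omega^*$, the closed loop (1) is unstable for every tuning $(\kappa,B)$.*

*Proof:* Take $n_0=k_0$ and $\delta=\lambda5^{-k_0}$. By (5), $|a_k'|\le5^k/\lambda$ on the imaginary axis. Proposition 4.3 therefore gives $k\le k_0$ and a closed interval $\mathcal I\subset[0,\infty)$ of length $\delta$ on which
$$
|a_k(\mathrm i\omega)|\ge4C_\lambda+1 . \tag{10}
$$
These frequencies are critical by (6). Every critical frequency is at most $\bar\omega$, which proves 1).

Let $J=\lceil2\bar\omega/\delta\rceil$. Apply Lemma 3.2 with $p=2J$, $r=2^{-1/k_0}$ and $\varrho_0=\delta/2$, and decrease the resulting $\varepsilon$ below $\delta/2$. Define
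$$\Omega^*=\{\,j\delta/2,\ j\delta/2+\varepsilon:\ j=1,\dots,J\,\}.$$
This set depends only on $K$ and $\lambda$. Some $\omega=j\delta/2$ lies in $\mathcal I$, and for every tuning $c$ has a zero between its poles $\mathrm i\omega$ and $\mathrm i(\omega+\varepsilon)$.

Suppose that for some tuning the closed loop is not unstable. By (2) and Lemma 3.2,
$$g(\zeta)=\prod_{j=1}^{d'}F(s_j(\zeta),\zeta)$$
is holomorphic and has no zeros in $|\zeta|<r$, and $g(0)=1$. Let $\Psi=(Nd')^{-1}\log g$ with $\Psi(0)=0$. By (4) and Carathéodory's inequality, its $k$th Taylor coefficient has modulus at most $2C_\lambda r^{-k}\le4C_\lambda$.

For $|\zeta|\le1/5$, the value $\Psi(\zeta)$ is the average of the values $\Phi(s_j(\zeta),\zeta)$. Hence (5) gives
$$|\Psi(\zeta)-\Phi(\mathrm i\omega,\zeta)|\le\varrho_0/\lambda .$$
The $k$th coefficients of these two functions thus differ by at most $5^k\varrho_0/\lambda\le1/2$. This contradicts (10). ∎

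**Remark 4.5.** The proof uses compactness, so it gives no numerical values for $n_0$, $\delta$ or $\Omega^*$.

## V. Selecting the estimating agents

We now show that the selection rule of [3] produces the margin required by Theorem 4.4.

In a *Henneberg formation*, agent $i$ has exactly $\min\{i-1,m\}$ parents, all with smaller labels. For $i\ge2$, the Gram matrix $G_i$ of the edge vectors from these parents must be positive definite. The formation is *triangulated* if the parents of each agent are pairwise neighbors. In $\mathbb R^2$, the Henneberg formations are those of [3, Proposition 6.3] with an acyclic first triangle. In $\mathbb R^3$, the triangulated ones are those of [3, Proposition 6.5].

A Henneberg formation has *span at most $\rho$* if there are integer levels $\ell(i)$ such that $1\le\ell(i)-\ell(j)\le\rho$ whenever $j$ is a parent of $i$.

**Proposition 5.1.** *A $K$-bounded Henneberg formation with all $G_i\succeq I/K$ and span at most $\rho$ has a margin $\lambda$ depending only on $K$ and $\rho$. The span of a triangulated formation is at most its maximum degree.*

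*Proof:* Give each edge $k$ the level $\ell_k$ of its child, and let $\Gamma=\operatorname{diag}(\gamma^{\ell_k})$ with $0<\gamma<1$. The entries of $L(0)$ and $2RS_1^T$, and the number of nonzero entries in each row and column, are bounded in terms of $K$.

Group the edges by their child. The diagonal blocks of $L(0)$ are $2G_i$. Any other entry $(k,l)$ can be nonzero only when the child of $l$ is the parent of $k$, in which case $\ell_k\ge\ell_l+1$. For a small $\gamma=\gamma(K)$, the off-diagonal part of $\Gamma L(0)\Gamma^{-1}$ therefore has norm at most $1/(2K)$.

Edges sharing an agent differ in level by at most $\rho$. Hence $\|2\Gamma RS_1^T\Gamma^{-1}\|\le C_2$ for some $C_2=C_2(K,\rho)\ge1$. Put $\lambda=1/(4KC_2)$. For $|h|\le2\lambda$, the Hermitian part of $\Gamma L(h)\Gamma^{-1}$ is at least $I/K$. This proves the first claim.

For the second, let $\pi(i)$ be the parent of $i$ with the largest label. Set $\ell(1)=0$ and $\ell(i)=\ell(\pi(i))+1$. Every other parent of $i$ is an earlier neighbor of $\pi(i)$, hence a parent of $\pi(i)$. For any parent $j$ of $i$, the sequence $i,\pi(i),\pi(\pi(i)),\dots$ thus runs through distinct children of $j$ until it reaches $j$. It follows that $1\le\ell(i)-\ell(j)\le\deg j$. ∎

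Combining this with Theorems 3.3 and 4.4 gives the following.

**Corollary 5.2.** *For each $K$ there is one finite frequency set at which every sufficiently large $K$-bounded triangulated formation with all $G_i\succeq I/K$ is unstable for every tuning. Each of these formations also has a band of frequencies in which a single sinusoid causes instability at every gain, once $\|b_2\|/|b_1|$ is small enough.*

The matrix $Z$ is Hurwitz in all these cases. Long strips of equilateral triangles and long helices of regular tetrahedra are examples.

## VI. A modified estimator

The obstruction comes from the imaginary zeros of $c$, which arise because (1) uses $B$ as both input and output vector. Following the classical high-gain design for minimum-phase systems, we move these zeros into the left half-plane.

By observability, the linear map from $\tilde B\in\mathbb R^{2p+1}$ to the polynomial $\det(sI-\Lambda)\,B^T(sI-\Lambda)^{-1}\tilde B$ is injective. It is therefore onto the polynomials of degree at most $2p$. Choose $\tilde B$ so that
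$$B^T(sI-\Lambda)^{-1}\tilde B=\frac1{v(s)},\qquad v(s)=\frac{s\prod_l(s^2+\omega_l^2)}{(s+1)^{2p}},$$
and replace the last equation of (1) by
$$
\dot\xi_k=\Lambda\xi_k+\kappa\tilde B\alpha_k . \tag{11}
$$
The order of the estimator and the measurements it uses are unchanged. The constant
$$C_\Omega=\sup_{\operatorname{Re}s\ge-1/2}|v(s)-s|$$
is finite and depends only on $\Omega$.

**Theorem 6.1.** *Let $\Omega$ be any finite set of positive frequencies and let $\kappa\ge(\bar\omega+C_\Omega+1)/\lambda$. For every $K$-bounded formation with margin $\lambda$, all eigenvalues of the Jacobian obtained with (11) have real part less than $-\lambda$. Consequently, for initial states near the target shape with small $\theta$, the errors $e$, the estimation errors $\mu_k-B^T\xi_k$ and the velocities converge exponentially to zero.*

*Proof:* Formula (2) now holds with $\chi(s)=(s+1)^{2p}(\kappa+v(s))$ and $h(s)=v(s)/(\kappa+v(s))$. Let $\operatorname{Re}s\ge-\lambda$. Then $\operatorname{Re}v(s)\ge-C_\Omega-1/2\ge-\kappa/2$, so
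$$|\kappa+v(s)|\ge\max\{\kappa/2,\ |v(s)|\}.$$
In particular, $\chi(s)\ne0$ and $|h(s)|\le1$.

If $|s|>\bar\omega$, then $P(s,h(s))\ne0$ because $\|L(h(s))\|\le\bar\omega$. If $|s|\le\bar\omega$, then
$$|h(s)|\le2(\bar\omega+C_\Omega)/\kappa\le2\lambda,$$
and the margin gives the same conclusion. The nonlinear statements follow by linearization and from (1). ∎

**Remark 6.2.** Every formation with Hurwitz $Z$ is covered for some $K$ and $\lambda$. On the class in Corollary 5.2, one gain and one decay rate serve all sizes. We do not claim that the overshoot or the region of attraction is uniform in $n$.

## VII. Examples

### A. Four agents and one sinusoid

Take
$$x_1^*=(0,0),\quad x_2^*=(1,0),\quad x_3^*=(-2,2),\quad x_4^*=(-2,-2),$$
with edges $12,13,23,14,24$, and let the smaller label estimate on each edge. This is a triangulated Henneberg formation, so $Z$ is Hurwitz.

**Proposition 7.1.** *For this formation there is $\varepsilon>0$ such that, if $p=1$ and $0<\omega_1\le\varepsilon$, the closed loop (1) is unstable for every tuning.*

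*Proof:* The vectors $e=(u,v,w,v,w)^T$ form an invariant subspace of $L(h)$. In the coordinates $(u,v,w)$, the restriction of $L(h)/2$ is
$$\begin{bmatrix}1+h&-4h&6h\\-2h&8(1+h)&10\\3&10&13+18h\end{bmatrix}.$$
Its determinant is $4(1-3h+6h^2)$. The roots satisfy $1/h=(3\pm\mathrm i\sqrt{15})/2$, so they lie in $\mathcal D$. Thus $0$ is critical, and part 2) of Theorem 3.3 applies. ∎

These roots stay in $\mathcal D$ under small changes of the frequency and the positions. Hence all small frequencies are critical, and the proposition also holds for all nearby shapes.

### B. A shape for which no selection works

**Proposition 7.2.** *There are an infinitesimally and minimally rigid planar framework with 28 agents, built by Henneberg insertions, and two frequencies for which no selection of estimating agents and no tuning make (1) locally exponentially stable.*

*Proof:* Start from any Henneberg graph on twelve base agents, and add four translated copies of the preceding framework. In each copy, join agent 1 to two base agents and agent 2 to a third, using each base agent once. The resulting graph is again built by Henneberg insertions. Let $x^0$ be the degenerate placement in which each base agent coincides with the agent to which it was just joined. Infinitesimally rigid placements of this graph are dense, so they occur arbitrarily close to $x^0$.

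If a selection gives some agent three or more parents, the rows of $S_2$ are dependent. Then $P(0,0)=0$, and $A$ is singular by (2).

Consider any other selection. Since $N=2n-3$, at most three agents have fewer than two parents. In some copy, therefore, all four agents have two parents. Agents 3 and 4 of this copy have degree two, so their parents are 1 and 2. Agent 2 must then be the child on both of its remaining edges, including $12$. This copy carries the selection of Proposition 7.1.

Fix a critical frequency $\omega>0$ of the four-agent formation. At $x^0$ the twelve joining edges have length zero, so $P(s,h)$ is $s^{12}$ times the product of the polynomials of the base and the four copies. Thus $P(\mathrm i\omega,\cdot)$ has a root in $\mathcal D$. It is not identically zero, because $L(1)$ is real symmetric. The root therefore persists near $x^0$.

There are finitely many selections, so one infinitesimally rigid placement near $x^0$ makes $\omega$ critical for all those under consideration. Part 2) of Theorem 3.3 completes the proof with $\Omega=\{\omega,\omega+\varepsilon\}$ and $\varepsilon$ small enough. ∎

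## VIII. Conclusions

A Hurwitz matrix $Z$ does not guarantee that the estimators in (1) can be tuned for periodic inconsistencies. With bounded geometry and a uniform margin, every large formation has a band of critical frequencies, and one finite frequency set defeats all common tunings. Giving the estimator stable zeros removes the obstruction, with a gain independent of the size of the formation.

Our negative results do not cover tunings that vary from edge to edge. It also remains open to estimate $n_0$, and to decide whether Corollary 5.2 extends to Henneberg formations of unbounded span.
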